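# Lower bounds and an adaptive index control for split cocoercive operator equations in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the equations $\mathbb F_i(\mathbb L_ix)=\mathfrak f_i$, $i=0,\dots,N$, where $\mathbb F_i$ is $\gamma_i$-cocoercive, $\|\mathbb L_i\|\le\Lambda_i$, $\mathbb L_0$ is the identity, $\Lambda_0=1$, and a solution lies within distance $D$ of the starting point. We count calls, a call being an evaluation, or an implicit step with step size at most one, for a single equation. Suppose that $\gamma_i\le\gamma_0$ and $\Lambda_i\ge1$ for some $i\ge1$, and put $w_i=\Lambda_i^2/(\gamma_i(\gamma_i+\Lambda_i^2))$. We prove that in infinite dimension every method, even a randomized one, needs at least $\frac{D^2}{4\varepsilon}\sum_iw_i-1$ calls in the worst case to bring the sum of squared residuals down to $\varepsilon$. As $\varepsilon\to0$, a deterministic algorithm that knows none of $\gamma_i$, $\Lambda_i$, $D$ attains this bound, including its constant, and its outputs converge strongly to the nearest solution. If the equations must be used in cyclic order, the exact asymptotic constant has $(N+1)\max_iw_i$ in place of $\sum_iw_i$.

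*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 90C60.

*Key words and phrases.* Hilbert space, cocoercive operator, index control, lower bound, Halpern iteration.

## 1. Introduction

This paper concerns the cost of solving the split common solution problem for monotone operator equations (SCSP-MOE). The problem is to find a point of the set $\Xi$ in the following setting.

- **(O1)** $N\ge1$ and $J=\{0,1,\dots,N\}$. The spaces $\mathbb H_i$, $i\in J$, are real Hilbert spaces, and $\mathfrak f_i\in\mathbb H_i$.
- **(O2)** Each cost operator $\mathbb F_i:\mathbb H_i\to\mathbb H_i$ is $\gamma_i$-cocoercive, where $\gamma_i>0$.
- **(O3)** Each transfer mapping $\mathbb L_i:\mathbb H_0\to\mathbb H_i$ is linear, with $\|\mathbb L_i\|\le\Lambda_i$ and $\Lambda_i>0$. The mapping $\mathbb L_0$ is the identity and $\Lambda_0=1$.
- **(O4)** The set $\Xi=\{p:\mathbb F_i(\mathbb L_ip)=\mathfrak f_i\text{ for all }i\in J\}$ has a point within distance $D>0$ of the starting point $x_0$.

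Ha, Tuyen and Huyen [6] solved this problem by inertial proximal methods in which each step involves all the operators. Combettes and Woodstock [3] studied equations of the same form in signal recovery. Huyen, Ha and Tuyen [8] then gave hybrid and shrinking projection algorithms whose $n$th step solves only

$$z_n+\mathbb L_{c(n)}^*\big(\mathbb F_{c(n)}(\mathbb L_{c(n)}z_n)-\mathfrak f_{c(n)}\big)=y_n.\tag{1.1}$$

Here $c$ is an index control fixed in advance, and $y_n$ contains several inertial terms meant to accelerate the iteration. These algorithms converge strongly and use neither $\gamma_i$ nor $\|\mathbb L_i\|$. No rate is proved in [8].

We measure accuracy by

$$E(x)=\sum_{i\in J}\|\mathbb F_i(\mathbb L_ix)-\mathfrak f_i\|^2,$$

which is $N+1$ times the quantity in the stopping rule of [8, Example 4.3]. Two questions arise.

- **(Q1)** How few steps of type (1.1) can guarantee $E(x)\le\varepsilon$, if the inertia and the control are chosen as well as possible?
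- **(Q2)** How much is lost by not knowing $\gamma_i$ and $\Lambda_i$, and how much by fixing the control in advance?

For a single operator, the optimal residual rate is known exactly [10, 11, 14] (see also [9]), and Diakonikolas [4] gave a nearly optimal method that does not need the cocoercivity constant. Results for finite sums, such as [2, 18], concern the residual of a sum of operators, whose terms may cancel. One can still deduce an upper bound for $E$ from the single-operator theory. Applying Lieder's estimate [11] to $\sum_i\gamma_i^{-1}\mathbb L_i^*(\mathbb F_i\mathbb L_i-\mathfrak f_i)$ gives $E\le\varepsilon$ after about $(N+1)D^2\varepsilon^{-1}\sum_i\Lambda_i^2/\gamma_i^2$ evaluations, provided that the constants are known. These works do not determine the optimal cost for $E$.

Our answers use the numbers

$$w_i=\frac{\Lambda_i^2}{\gamma_i(\gamma_i+\Lambda_i^2)},\qquad W=\sum_{i\in J}w_i.$$

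For the exact constants we assume that some equation is at least as hard as equation $0$:

- **(O5)** There is $i\ge1$ with $\gamma_i\le\gamma_0$ and $\Lambda_i\ge1$.

We count evaluations and implicit steps with step size at most one, and take the worst case over Hilbert spaces of every dimension. Under (O5), as $\varepsilon\to0$, the optimal cost is $(1+o(1))D^2W/(4\varepsilon)$. The lower bound allows arbitrary inertia, randomization and full knowledge of the constants. The matching algorithm is deterministic and knows none of them. With the cyclic control, the optimal cost is larger by the factor $(N+1)\max_iw_i/W$. Moreover, every control fixed in advance loses a factor arbitrarily close to $N$, for suitable constants and along a sequence of tolerances.

Several ingredients come from earlier work. The lower bound uses a resisting oracle [13], a shift-type operator as in [14], and the device of Woodworth and Srebro [17] of ignoring small coordinates. The algorithm uses reflected resolvents [12], a product space as in [15], Halpern's iteration [7], and a cocoercivity test in the spirit of [4]. Choosing equations according to known constants or current residuals is familiar for linear systems [5, 16], and our averaging rule resembles fictitious play [1].

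Section 2 defines the cost and collects three lemmas. Section 3 contains the lower bounds (Theorem 3.1), the algorithm (Theorem 3.2) and the exact constants (Theorem 3.3). Section 4 gives an example.

## 2. Preliminaries

An operator $\mathbb F$ is $\gamma$-cocoercive if $\langle\mathbb Fx-\mathbb Fy,x-y\rangle\ge\gamma\|\mathbb Fx-\mathbb Fy\|^2$ for all $x,y$. The set $\Xi$ is closed and convex [8, Remark 3.2], and $P_\Xi$ denotes the metric projection onto it. Put

$$R_i(x)=\mathbb F_i(\mathbb L_ix)-\mathfrak f_i,\qquad G_i=\mathbb L_i^*R_i,\qquad \beta_i=\frac{\gamma_i}{\Lambda_i^2},\qquad \ell_i=\frac{\Lambda_i}{\gamma_i}.$$

Then $w_i=1/(\gamma_i(1+\beta_i))$. By (O2) and (O3),

$$\langle G_ix-G_iy,x-y\rangle\ge\gamma_i\|R_ix-R_iy\|^2\ge\beta_i\|G_ix-G_iy\|^2,\tag{2.1}$$

$$\|R_ix-R_iy\|\le\ell_i\|x-y\|.\tag{2.2}$$

Throughout, $C$ denotes positive constants that depend only on $N$ and the numbers $\gamma_i,\Lambda_i$. Its value may change from line to line.

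**Definition 2.1.** A *call* is a triple $(i,\lambda,y)\in J\times[0,1]\times\mathbb H_0$. Its *answer* is $(z,R_iz,G_iz)$, where

$$z+\lambda G_iz=y.$$

This equation has a unique solution under (O1)–(O3), by [8, Proposition 3.1] applied to $\lambda\mathbb F_i$ and $\lambda\mathfrak f_i$. The case $\lambda=0$ is an evaluation, and $\lambda=1$ is (1.1). For $\lambda=1$ and $p\in\Xi$, inequality (2.1) gives

$$\|z-p\|^2+\|G_iz\|^2\le\|y-p\|^2.\tag{2.3}$$

**Definition 2.2.** A *method* is given the spaces, $\mathbb L_i$, $\mathfrak f_i$ and $x_0$. It makes calls and then returns a point. Each of its decisions is a measurable function of a random seed and the earlier answers, defined for all possible answers.

Fix $N$, $D$ and all $\gamma_i,\Lambda_i$. Let $n(\varepsilon)$ be the least $n$ for which some method, making at most $n$ calls, returns a point with $E\le\varepsilon$ with probability at least $1/2$ on every problem satisfying (O1)–(O4). The method may depend on $\varepsilon$ and on all the fixed constants.

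For a mapping $c:\{0,1,\dots\}\to J$, define $n_c(\varepsilon)$ in the same way, using only methods whose successive indices are $c(0),c(1),\dots$. The value $\infty$ is allowed. For $c(k)=k\bmod(N+1)$ we write $n_{\rm cyc}(\varepsilon)$.

Both algorithms of [8], stopped after $n$ iterations, are methods of the second kind, whatever the number and size of their inertial terms.

**Lemma 2.1** ([8, Theorem 3.1 and the proof of Proposition 3.2]). *Run Algorithm 1 of [8] with the cyclic control and zero inertial coefficients. Each iteration uses one call, and the iterates $x_n$ converge strongly to $P_\Xi(x_0)$. For every $p\in\Xi$ they satisfy $\langle x_0-x_n,p-x_n\rangle\le0$, and hence $\|x_n-p\|\le\|x_0-p\|$.*

The next lemma is a form of the standard estimate for Halpern's iteration [4, 11, 14]. We prove it because our mapping will be known to be nonexpansive only along the computed points.

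**Lemma 2.2.** *Let $\mathcal S$ be a self-mapping of a Hilbert space and let*

$$X_{t+1}=\frac{X_0+(t+1)\mathcal SX_t}{t+2},\qquad e_t=X_t-\mathcal SX_t.\tag{2.4}$$

*Suppose that $\|\mathcal SX_{t+1}-\mathcal SX_t\|\le\|X_{t+1}-X_t\|$ for $0\le t\le T-2$. Then, for $0\le t\le T-1$ and every point $X^*$:*

1. $\|X_t-X^*\|^2-\|\mathcal SX_t-X^*\|^2\le2\langle e_t,X_0-X^*\rangle-(t+1)\|e_t\|^2$;
2. $\|e_t\|\le\|e_0\|$;
3. $(t+1)(X_0-X_t)=\sum_{l<t}(l+1)e_l$.

*Proof.* Put $a_t=X_0-X_t$. Then $(t+2)a_{t+1}=(t+1)(a_t+e_t)$, which gives (3).

Let $v=a_{t+1}/(t+1)=(a_t+e_t)/(t+2)$. The hypothesis reads $\|v-e_{t+1}\|\le\|v-e_t\|$. With $V_t=t\|e_t\|^2-2\langle e_t,a_t\rangle$, this is $V_{t+1}/(t+1)\le V_t/(t+2)$. Since $V_0=0$, we get $V_t\le0$. The left side of (1) equals

$$2\langle e_t,X_0-X^*\rangle-2\langle e_t,a_t\rangle-\|e_t\|^2,$$

so (1) follows.

Finally, $V_t\le0$ gives $t\|e_t\|\le2\|a_t\|$. Thus $\|a_t\|\le t\|e_0\|/2$ implies $\|e_t\|\le\|e_0\|$, and then $\|a_{t+1}\|\le(t+1)\|e_0\|/2$. Induction proves (2). □

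For $a,b\in\mathbb R^J$, put $\langle a,b\rangle_w=\sum_ia_ib_i/w_i$, and let $w_{\min}=\min_iw_i$. The vectors $\pi^k$ in the following lemma are formed without knowing $w$.

**Lemma 2.3.** *Let $\pi^1,q^1,\dots,q^K$ be probability vectors on $J$, and let $\pi^{k+1}=(q^1+\dots+q^k)/k$. Then*

$$\sum_{k=1}^K\langle\pi^k,q^k\rangle_w\ge\frac{K-1}{W}-\frac{\sqrt K}{w_{\min}}.$$

*Proof.* Put $Q_k=q^1+\dots+q^k$ and $\Phi_k=\langle Q_k,Q_k\rangle_w-k^2/W$. The Cauchy–Schwarz inequality gives $\Phi_k\ge0$. Every probability vector $q$ satisfies $\langle q,q\rangle_w\le1/w_{\min}$. Therefore

$$\begin{aligned}\langle\pi^{k+1},q^{k+1}\rangle_w&=\frac1{2k}\Big(\Phi_{k+1}-\Phi_k+\frac{2k+1}W-\langle q^{k+1},q^{k+1}\rangle_w\Big)\\&\ge\frac1W+\frac{\Phi_{k+1}}{2(k+1)}-\frac{\Phi_k}{2k}-\frac1{2kw_{\min}}.\end{aligned}$$

Sum over $1\le k<K$. The assertion follows from $\langle\pi^1,q^1\rangle_w\ge0$, $\Phi_1\le1/w_{\min}$ and $1+\sum_{k<K}1/k\le2+\log K\le2\sqrt K$. □

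## 3. Main results

### 3.1. Lower bounds

We construct problems in which each call reveals at most one new coordinate of the solution. Each residual has an additional scalar component, with an offset that stays unchanged until the last coordinate is found.

Choose $\tau_i\in[-1,1]$ with $\tau_0=1$, and set

$$\mathbb H_i=\ell^2(\mathbb N)\times\mathbb R,\qquad\mathbb L_i(x,s)=\Lambda_i(x,\tau_is),\qquad\mathfrak f_i=0,\qquad x_0=0.\tag{3.1}$$

**Proposition 3.1.** *Let $I\subset J$ and $\eta\in(0,1)$. Consider a method for the data (3.1) that makes finitely many calls, at most $n$ of which have an index in $I$. There are operators $\mathbb F_i$ satisfying (O2) and (O4) such that, with probability at least $1-\eta$, the returned point $(x,s)$ satisfies*

$$\|R_i(x,s)\|\ge\frac12\left|\frac{(1-\eta)D}{\sqrt{n+1}}\sqrt{w_i}+\ell_i\tau_is\right|\quad\text{for all }i\in I.\tag{3.2}$$

*Proof.* Put $\delta=D/\sqrt{n+1}$, $\vartheta=\eta\delta/(n+1)$ and $\phi(t)=\max\{t-\vartheta,0\}$. Let $\xi_1,\dots,\xi_{n+1}$ be orthonormal vectors of $\ell^2(\mathbb N)$, to be chosen in Claim 4. For $1\le k\le n+1$ define

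$$U_k(Y)=\delta\xi_1+\sum_{j<k}\phi(\langle Y,\xi_j\rangle)\xi_{j+1},\qquad\psi_*(Y)=\phi(\langle Y,\xi_{n+1}\rangle).$$

Let $(U,\psi)$ be either $(U_{n+1},\psi_*)$ or one of the pairs $(U_k,0)$. In each case,

$$\|UY-UY'\|^2+|\psi(Y)-\psi(Y')|^2\le\|Y-Y'\|^2.\tag{3.3}$$

Fix $i\in I$ and write $\nu=1+\beta_i$. Since $1/(2\nu)<1/2$, the contraction principle shows that for each $x$ there is a unique $Y=Y_i(x)$ with

$$\Big(1-\frac1{2\nu}\Big)Y+\frac1{2\nu}UY=x.$$

With this $Y$, define

$$A_i(x)=Y-x=\frac{Y-UY}{2\nu},\qquad\Gamma_i(x,s)=\Big(A_i(x),\ \frac s{2\beta_i}+\frac{(1-\eta)\delta-\psi(Y)}{2\sqrt{\beta_i\nu}}\Big).$$

Put $\mathbb F_i=\Lambda_i^{-1}\Gamma_i(\Lambda_i^{-1}\,\cdot\,)$ for $i\in I$, and $\mathbb F_i=0$ otherwise. For $i\in I$, the first component of $G_i(x,s)$ is $A_i(x)$, and the scalar component of $R_i(x,s)$ is

$$\tfrac12\ell_i\tau_is+\tfrac12\sqrt{w_i}\,\big((1-\eta)\delta-\psi(Y_i(x))\big).\tag{3.4}$$

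We call the operators obtained from $(U_{n+1},\psi_*)$ the *full problem*, and those obtained from $(U_k,0)$ its *$k$th truncation*. The $k$th truncation depends only on $\xi_1,\dots,\xi_k$.

**Claim 1.** *In the full problem and in each truncation, $\mathbb F_i$ is $\gamma_i$-cocoercive.*

Let $i\in I$, and let $\Delta$ denote the difference of values at two points. By (3.3),

$$\langle\Delta A_i,\Delta x\rangle-\beta_i\|\Delta A_i\|^2=\langle\Delta A_i,\Delta Y\rangle-\nu\|\Delta A_i\|^2=\frac{\|\Delta Y\|^2-\|\Delta(UY)\|^2}{4\nu}\ge\frac{(\Delta\psi)^2}{4\nu}.$$

The scalar component $g$ of $\Gamma_i$ satisfies

$$\Delta g\,\Delta s-\beta_i(\Delta g)^2=\frac{(\Delta s)^2}{4\beta_i}-\beta_i\Big(\Delta g-\frac{\Delta s}{2\beta_i}\Big)^2=\frac{(\Delta s)^2}{4\beta_i}-\frac{(\Delta\psi)^2}{4\nu}.$$

Adding these shows that $\Gamma_i$ is $\beta_i$-cocoercive. Hence $\mathbb F_i$ is cocoercive with constant $\beta_i\Lambda_i^2=\gamma_i$.

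**Claim 2.** *The full problem satisfies (O4).*

Let $p=\sum_{j=1}^{n+1}(\delta-(j-1)\vartheta)\xi_j$. Then $\|p\|\le D$, $U_{n+1}p=p$ and $\psi_*(p)=(1-\eta)\delta$. Thus $Y_i(p)=p$ and $R_i(p,0)=0$ for $i\in I$. The other residuals vanish identically.

**Claim 3.** *Suppose that $i\in I$ and $\langle y,\xi_j\rangle\le\vartheta/2$ for $k\le j\le n+1$. Then every call $(i,\lambda,(y,t))$ has the same answer in the full problem and in its $k$th truncation.*

Let $(z,s)$ be the point in the answer of the full problem, and let $Y=Y_i(z)$. From $z+\lambda A_i(z)=y$ we get

$$(1-\alpha)Y+\alpha U_{n+1}Y=y,\qquad\alpha=\frac{1-\lambda}{2\nu}\in[0,\tfrac12).$$

All the numbers $\langle U_{n+1}Y,\xi_j\rangle$ are nonnegative. Hence $\langle Y,\xi_j\rangle\le\vartheta$ for $j\ge k$, so that $U_{n+1}Y=U_kY$ and $\psi_*(Y)=0$. Therefore $Y$ also equals $Y_i(z)$ in the truncation, and $R_i,G_i$ take the same values at $(z,s)$ in both problems. Uniqueness of the answer proves the claim.

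**Claim 4.** *The vectors $\xi_j$ can be chosen so that (3.2) holds for the full problem with probability at least $1-\eta$.*

Consider an auxiliary run of the method. Answer the $k$th call with an index in $I$ by the $k$th truncation, and all other calls by $\mathbb F_i=0$. Let $y_k$ be the first component of the point submitted in that $k$th call, with $y_k=0$ if there is no such call. Let $y_{n+1}$ be the first component of the returned point. The random vectors $y_1,\dots,y_k$ depend only on the seed and on $\xi_1,\dots,\xi_{k-1}$.

The coordinates of every vector in $\ell^2(\mathbb N)$ tend to zero. By dominated convergence, we can choose $\xi_1,\xi_2,\dots$ successively as distinct, nonrandom standard basis vectors with

$$\Pr\Big(\max_{l\le k}\langle y_l,\xi_k\rangle>\vartheta/2\Big)\le\frac\eta{n+1}.$$

With probability at least $1-\eta$, we then have $\langle y_l,\xi_k\rangle\le\vartheta/2$ whenever $l\le k$. On this event, Claim 3 and induction show that the auxiliary run coincides with the run on the full problem.

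Apply Claim 3 once more at the returned point, with $\lambda=0$ and $k=n+1$. It shows that (3.4) holds there with $\psi=0$. This gives (3.2). □

**Theorem 3.1.** *Let $\varepsilon>0$.*

1. *If (O5) holds, then $n(\varepsilon)\ge\dfrac{D^2W}{4\varepsilon}-1$. Without (O5), the same bound holds with $W-w_0$ in place of $W$.*
2. *If $n_c(\varepsilon)<\infty$, then every index $i\ge1$ occurs at least $\dfrac{D^2w_i}{4\varepsilon}-1$ times among the first $n_c(\varepsilon)$ values of $c$.*

*Proof.* Suppose that $I$ and the numbers $\tau_i$ satisfy

$$\sum_{i\in I}\tau_i\ell_i\sqrt{w_i}=0.\tag{3.5}$$

When we square (3.2) and sum over $I$, the terms linear in $s$ cancel. Thus, with probability at least $1-\eta$, the returned point has

$$E\ge\frac{(1-\eta)^2D^2}{4(n+1)}\sum_{i\in I}w_i.$$

If the method succeeds with probability at least $1/2$ and $\eta<1/2$, the right side is at most $\varepsilon$. Letting $\eta\to0$ gives $n+1\ge\frac{D^2}{4\varepsilon}\sum_{i\in I}w_i$.

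Under (O5), some $i\ge1$ has $\ell_i\ge\ell_0$ and $w_i\ge w_0$. We can therefore satisfy (3.5) with $I=J$ and

$$\tau_1=\dots=\tau_N=-\frac{\ell_0\sqrt{w_0}}{\sum_{i\ge1}\ell_i\sqrt{w_i}}\in[-1,0).$$

For the remaining assertions take $\tau_1=\dots=\tau_N=0$, with $I=J\setminus\{0\}$ and $I=\{i\}$, respectively. □

### 3.2. An algorithm with adaptive index control

The algorithm works in stages. Within a stage the control is periodic, with frequencies close to a probability vector $\pi$. The residuals at the end of each stage are used to update $\pi$.

A stage depends on an integer $r\ge N+2$, on $\pi$, and on positive integers $k_i$. The number $r/k_i$ is a trial value for $\beta_i$. Put

$$\sigma=r^{-2},\qquad T=r^{12},\qquad b_i=(1-\sigma)\frac r{k_i},\qquad\mu_i=1+b_i.$$

Let $i_1,\dots,i_M$ be a list in which each $i\in J$ occurs $\lceil r\pi_i\rceil$ times. Then $M\le r+N+1\le2r$ and $\mu_i\le2r$.

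We equip the space of states $X=(v,s_1,\dots,s_M,d_1,\dots,d_M)\in\mathbb H_0^{2M+1}$ with the Hilbert norm

$$\|X\|^2=(1-\sigma)\|v\|^2+\sigma\sum_{j=1}^M\|s_j\|^2+\sum_{j=1}^M\frac{\mu_{i_j}b_{i_j}}\sigma\|d_j\|^2.$$

For $x\in\mathbb H_0$, let $\iota x$ be the state with $v=s_j=x$ and $d_j=0$ for all $j$. Then $\|\iota x\|^2\le(1+2/r)\|x\|^2$.

The *$j$th move* $\mathcal S_j$ uses one call, with index $i=i_j$. It computes

$$\begin{gathered}y_j=(1-\sigma)v+\sigma s_j-b_id_j,\qquad z_j+G_iz_j=y_j,\\ g_j=y_j-z_j,\qquad\hat z_j=z_j-b_i(g_j-d_j),\end{gathered}\tag{3.6}$$

and changes three components of the state:

$$(v,s_j,d_j)\leftarrow\big(2\hat z_j-v,\ 2\hat z_j-s_j,\ d_j+2\sigma(g_j-d_j)\big).\tag{3.7}$$

A *sweep* $\mathcal S$ performs $\mathcal S_1,\dots,\mathcal S_M$ in order. It then computes $\bar s=\frac1M\sum_js_j$ and replaces every $s_j$ by $2\bar s-s_j$. This last reflection is a linear isometry that fixes every $\iota x$.

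The vector $v$ passes information from each call to the next. The vectors $s_j$ and $d_j$ will force the points $z_j$ of a sweep to be close together. They add only $O(1/r)$ to the relative size of $\|\iota x\|^2$, which is why the leading constant is preserved.

**Algorithm A** (one stage, starting from $u\in\mathbb H_0$).

**Step 1.** Make the calls $(i,1,u)$ for $i=0,\dots,N$.

**Step 2.** Put $X_0=\iota u$. Compute $\mathcal SX_0,\dots,\mathcal SX_{T-1}$, where $X_t$ is given by (2.4).

**Step 3.** Say that the index $i$ *fails* if two points $z,z'$ obtained from calls with index $i$ in Steps 1 and 2 violate

$$\langle G_iz-G_iz',z-z'\rangle\ge\frac r{k_i}\|G_iz-G_iz'\|^2.\tag{3.8}$$

The stage is *accepted* if no index fails.

**Step 4.** Using the vectors (3.6) of the last sweep, put

$$x=z_1,\qquad h=2T\sum_{j=1}^M\mu_{i_j}g_j,\qquad u^+=u-\frac{r-1}{r+2}\,h.$$

An accepted stage may still have $r/k_i>\beta_i$. The next proposition covers this case too.

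**Proposition 3.2.** *There are $r_0$ and $C$, depending only on $N$ and the numbers $\gamma_i,\Lambda_i$, such that every accepted stage with $r\ge r_0$ satisfies, for all $p\in\Xi$,*

$$\|u^+-p\|^2\le\|u-p\|^2-4\Big(1-\frac4r\Big)r^{13}\sum_{i\in J}\pi_i\mu_i\gamma_i\|R_ix\|^2,\tag{3.9}$$

$$\|x-p\|\le C\|u-p\|.\tag{3.10}$$

*Proof.* Fix $p\in\Xi$.

**Claim 1.** *With $i=i_j$, each move satisfies*

$$\|X\|^2-\|\mathcal S_jX\|^2=4\mu_i\Big(\langle g_j,z_j\rangle-2b_i\langle g_j,g_j-d_j\rangle+(1-\sigma)b_i\|g_j-d_j\|^2\Big).\tag{3.11}$$

*The same identity holds when every vector is replaced by its difference between two executions of the move.*

By (3.6),

$$(1-\sigma)v+\sigma s_j-\hat z_j=\mu_ig_j.\tag{3.12}$$

Since $\|a\|^2-\|2\hat z_j-a\|^2=4\langle\hat z_j,a-\hat z_j\rangle$, the components $v,s_j$ contribute $4\mu_i\langle g_j,\hat z_j\rangle$ to the left side of (3.11). The component $d_j$ contributes

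$$-4\mu_ib_i\big(\langle d_j,g_j-d_j\rangle+\sigma\|g_j-d_j\|^2\big).$$

Their sum is the right side of (3.11). Only linear relations among the vectors were used, so the computation also applies to differences.

**Claim 2.** *Lemma 2.2 applies to $X_0,\dots,X_{T-1}$, and $\|e_0\|\le12r^2\|u-p\|$.*

Completing the square shows that the bracket in (3.11) is at least

$$\langle g_j,z_j\rangle-\frac{b_i}{1-\sigma}\|g_j\|^2=\langle g_j,z_j\rangle-\frac r{k_i}\|g_j\|^2.$$

Thus a move does not increase the distance between two states if the two corresponding answers satisfy (3.8). Applying this to consecutive sweeps gives the hypothesis of Lemma 2.2.

The move $\mathcal S_j$ applied to $\iota u$ uses the call $(i_j,1,u)$, which was made in Step 1. Let $g$ be the value of $G_{i_j}$ in its answer. By (3.7), (3.12) and (2.3),

$$\|\mathcal S_j\iota u-\iota u\|^2=4\mu_{i_j}(\mu_{i_j}+\sigma b_{i_j})\|g\|^2\le36r^2\|u-p\|^2.$$

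The test (3.8) includes the calls of Step 1. Hence, if $X$ is the state before the $j$th move of the first sweep, then

$$\|\mathcal S_jX-\iota u\|\le\|X-\iota u\|+6r\|u-p\|.$$

There are at most $2r$ moves, and the final reflection preserves the distance to $\iota u$. The bound on $e_0$ follows.

**Claim 3.** *Put $B=160r^5/\min_i\beta_i$. For $0\le t\le T-1$, the point $z_1$ of the sweep applied to $X_t$ satisfies*

$$4\Big(1-\frac1r\Big)\sum_{j=1}^M\mu_{i_j}\gamma_{i_j}\|R_{i_j}z_1\|^2\le2\langle e_t,\iota(u-p)\rangle-(t+1-B)\|e_t\|^2.\tag{3.13}$$

The $s_j$-component of $e_t$ is $2(\hat z_j-\bar s)$, and its $d_j$-component is $-2\sigma(g_j-d_j)$. Put $\zeta_j=\|z_j-\hat z_j\|=b_{i_j}\|g_j-d_j\|$. The definition of the norm, together with $\mu_i\ge b_i$, gives

$$\|\hat z_j-\bar s\|\le\frac r2\|e_t\|,\qquad\zeta_j\le\frac r2\|e_t\|,\qquad\|z_j-z_1\|\le2r\|e_t\|.\tag{3.14}$$

Every move fixes $\iota p$, with $z_j=p$ and $g_j=0$. Apply Claim 1 to the difference between the current state and $\iota p$. By (2.1) and $\|g_j\|\le\gamma_i\ell_i\|R_iz_j\|$, where $i=i_j$, the bracket in (3.11) is at least

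$$\gamma_i\|R_iz_j\|^2-2\gamma_i\ell_i\zeta_j\|R_iz_j\|=\gamma_i\big(\|R_iz_j\|-\ell_i\zeta_j\big)^2-\frac{\zeta_j^2}{\beta_i}.$$

By (2.2) and (3.14), the number $\|R_iz_j\|-\ell_i\zeta_j$ differs from $\|R_iz_1\|$ by at most $3\ell_ir\|e_t\|$. Since $(a+b)^2\ge(1-1/r)a^2-rb^2$, the bracket is at least

$$\Big(1-\frac1r\Big)\gamma_i\|R_iz_1\|^2-\frac{10r^3}{\beta_i}\|e_t\|^2.$$

Multiply by $4\mu_i\le8r$ and sum over the $M\le2r$ moves. This shows that the left side of (3.13) is at most

$$\|X_t-\iota p\|^2-\|\mathcal SX_t-\iota p\|^2+B\|e_t\|^2.$$

Lemma 2.2(1) now gives (3.13).

**Claim 4.** *Inequality (3.9) holds.*

By (3.12), the $j$th move subtracts $2\mu_{i_j}g_j$ from $(1-\sigma)v+\sigma\sum_ls_l$. The final reflection leaves this vector unchanged. With $e=e_{T-1}$, it follows that

$$T\langle e,\iota a\rangle=\langle h,a\rangle\quad\text{for all }a\in\mathbb H_0.$$

Taking $a=h$ gives $\|h\|^2\le(1+2/r)T^2\|e\|^2$.

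Choose $r_0\ge5$ so that $B\le T/r$ for $r\ge r_0$, and put $\theta=(r-1)/(r+2)$. Multiply (3.13), with $t=T-1$, by $T$. Since each $i$ occurs at least $r\pi_i$ times in the list,

$$4\Big(1-\frac1r\Big)r^{13}\sum_i\pi_i\mu_i\gamma_i\|R_ix\|^2\le2\langle h,u-p\rangle-\theta\|h\|^2=\frac{\|u-p\|^2-\|u^+-p\|^2}\theta.$$

As $\theta(1-1/r)\ge1-4/r$, this proves (3.9).

**Claim 5.** *Inequality (3.10) holds.*

The left side of (3.13) is nonnegative. Hence $(t+1)\|e_t\|\le4\|\iota(u-p)\|$ whenever $t+1\ge2B$. There are at most $2B$ other values of $t$, and for them Lemma 2.2(2) gives $(t+1)\|e_t\|\le2B\|e_0\|$. By Lemma 2.2(3), Claim 2 and $B^2r^2\le CT$,

$$\|X_{T-1}-\iota u\|\le4\|\iota(u-p)\|+\frac{4B^2}T\|e_0\|\le C\|u-p\|.$$

In the first move of the last sweep,

$$y_1-p=\big[(1-\sigma)(v-p)+\sigma(s_1-p)\big]-b_{i_1}d_1.$$

Each of the two terms on the right has norm at most $\|X_{T-1}-\iota p\|$. By (2.3), $\|x-p\|\le\|y_1-p\|\le C\|u-p\|$. □

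We now join the stages. The only parameter of the complete algorithm is the tolerance.

**Algorithm B.**

**Step 1.** Given $\varepsilon>0$, put $r=N+1+\lceil\varepsilon^{-1/15}\rceil$. Let $u$ be the iterate $x_{(N+1)r}$ of Lemma 2.1. Set $k_i=1$ and $\pi_i=1/(N+1)$ for $i\in J$.

**Step 2.** Run Algorithm A from $u$.

**Step 3.** If the stage is not accepted, increase $k_i$ by one for each failed index and go to Step 2.

**Step 4.** Make the calls $(i,0,x)$ for $i=0,\dots,N$. If $E(x)\le\varepsilon$, return $x_\varepsilon=x$.

**Step 5.** Record the probability vector $q=(\|R_ix\|^2/E(x))_{i\in J}$. Replace $\pi$ by the mean of all vectors recorded so far, set $u\leftarrow u^+$, and go to Step 2.

**Theorem 3.2.** *There are $\varepsilon_0,C>0$, depending only on $N$ and the numbers $\gamma_i,\Lambda_i$, with the following property. For $\varepsilon\le\varepsilon_0$, on every problem satisfying (O1)–(O4), Algorithm B returns a point with $E(x_\varepsilon)\le\varepsilon$ after at most*

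$$\frac{D^2W}{4\varepsilon}+C(1+D^2)\varepsilon^{-14/15}$$

*calls. On each such problem, $x_\varepsilon\to P_\Xi(x_0)$ strongly as $\varepsilon\to0$.*

*Proof.* Let $p=P_\Xi(x_0)$. We take $\varepsilon_0\le1$ so small that $r\ge r_0$ and that all factors $1-C/r$ below are at least $1/2$.

**Claim 1.** *At most $Cr$ stages are not accepted, and $\mu_i\gamma_i\ge(1-C/r)/w_i$ in every stage.*

By (2.1), the index $i$ can fail only when $k_i<r/\beta_i$. Hence $k_i\le1+r/\beta_i$ throughout, and $i$ fails at most $r/\beta_i$ times. Moreover,

$$b_i\ge(1-r^{-2})\frac{r\beta_i}{r+\beta_i}\ge\Big(1-\frac Cr\Big)\beta_i.$$

The second assertion follows from $1/w_i=\gamma_i(1+\beta_i)$.

**Claim 2.** *The algorithm stops within the stated number of calls.*

Suppose that Step 5 is reached at least $K\ge1$ times. Let $\pi^k$ and $q^k$ be the vectors used and recorded in the $k$th of these stages. In each of them $E(x)>\varepsilon$. By Lemma 2.1, the initial point $u$ satisfies $\|u-p\|\le D$. Summing (3.9) and using Claim 1, we get

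$$D^2\ge4\Big(1-\frac Cr\Big)r^{13}\varepsilon\sum_{k=1}^K\langle\pi^k,q^k\rangle_w.\tag{3.15}$$

We have $\sqrt K/w_{\min}\le K/(rW)+rW/(4w_{\min}^2)$. Lemma 2.3 therefore shows that the sum in (3.15) is at least $(1-1/r)K/W-Cr$. Consequently,

$$K\le\Big(1+\frac Cr\Big)\frac{D^2W}{4\varepsilon r^{13}}+Cr.$$

Together with Claim 1, this shows that the algorithm stops and that the total number of stages obeys a bound of the same form.

A stage, including Step 4 of Algorithm B, uses at most $MT+2(N+1)\le(1+C/r)r^{13}$ calls. The initialization uses $(N+1)r$ calls. The total is at most

$$\Big(1+\frac Cr\Big)\frac{D^2W}{4\varepsilon}+Cr^{14},$$

and the choice of $r$ proves the claim.

**Claim 3.** *The outputs converge strongly to $p$.*

By (3.9), $\|u-p\|$ never increases. Hence (3.10) gives $\|x_\varepsilon-p\|\le C\|x_{(N+1)r}-p\|$. As $\varepsilon\to0$ we have $r\to\infty$, and the right side tends to zero by Lemma 2.1. □

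**Remark 3.1.** In Claim 2 we may replace $D$ by $\|x_{(N+1)r}-p\|$. Thus Algorithm B uses $o(1/\varepsilon)$ calls on each fixed problem. This is consistent with Theorem 3.1, whose hard problems depend on $\varepsilon$.

### 3.3. The exact constants

**Theorem 3.3.**

1. *If (O5) holds, then*
$$\lim_{\varepsilon\to0}\varepsilon\,n(\varepsilon)=\frac{D^2}4\sum_{i\in J}w_i,\qquad\lim_{\varepsilon\to0}\varepsilon\,n_{\rm cyc}(\varepsilon)=\frac{D^2}4(N+1)\max_{i\in J}w_i.$$
*Both limits are attained by deterministic algorithms that use none of $\gamma_i,\Lambda_i,D$.*
2. *For every control $c$ there is an index $i\ge1$, depending only on $c$, such that for all values of the constants*
$$\limsup_{\varepsilon\to0}\varepsilon\,n_c(\varepsilon)\ge\frac{D^2}4Nw_i.$$

*Proof.* (1) The first limit follows from Theorems 3.1(1) and 3.2.

Put $W'=(N+1)\max_iw_i$. Under (O5) the maximum is attained at some $i\ge1$. This index occurs at most $n/(N+1)+1$ times among the first $n$ values of the cyclic control. Theorem 3.1(2) gives $\liminf\varepsilon\,n_{\rm cyc}(\varepsilon)\ge D^2W'/4$.

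For the reverse bound, keep $\pi$ uniform in Algorithm B, and let the list consist of $\lceil r/(N+1)\rceil$ repetitions of $0,\dots,N$. All calls are then made in cyclic order. Since $\langle\pi,q\rangle_w\ge1/W'$ for every probability vector $q$, the sum in (3.15) is at least $K/W'$. The rest of the proof of Theorem 3.2 applies with $W'$ in place of $W$.

(2) For each $n$, some $i\in\{1,\dots,N\}$ occurs at most $n/N$ times among the first $n$ values of $c$. Fix an index $i$ for which this happens for infinitely many $n$. For these $n$ put

$$\varepsilon_n=\frac{D^2w_i}{4(n/N+2)}.$$

Theorem 3.1(2) gives $n_c(\varepsilon_n)>n$, and $n\varepsilon_n\to D^2Nw_i/4$. □

**Remark 3.2.** In part (2), let $\gamma_i\to0$ with the other constants fixed. Then $w_i/W\to1$. Thus, along a sequence of tolerances, every control fixed in advance can lose a factor arbitrarily close to $N$ against Algorithm B. No choice of inertial terms removes this loss.

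**Remark 3.3.** Suppose that calls may use any step size $\lambda\in[0,\bar\lambda]$, where $\bar\lambda>0$ is fixed. Apply the results to $\bar\lambda\mathbb F_i$ and $\bar\lambda\mathfrak f_i$, with tolerance $\bar\lambda^2\varepsilon$. This shows that Theorems 3.1 and 3.3 hold with $w_i=1/(\gamma_i(\bar\lambda+\beta_i))$.

The split common fixed point problem with multiple output sets is the case $\mathfrak f_i=0$ and $\mathbb F_i=\mathrm{Id}-\mathcal T_i$, with $\mathcal T_i$ nonexpansive. A mapping $\mathcal T_i$ is nonexpansive exactly when $\mathrm{Id}-\mathcal T_i$ is $\frac12$-cocoercive, and our hard problems have $\mathfrak f_i=0$. We obtain the following consequence.

**Corollary 3.1.** *For the split common fixed point problem with nonexpansive mappings and $\max_{i\ge1}\Lambda_i\ge1$, the optimal worst-case number of calls needed to obtain $\sum_i\|\mathbb L_ix-\mathcal T_i(\mathbb L_ix)\|^2\le\varepsilon$ is*

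$$(1+o(1))\,\frac{D^2}\varepsilon\sum_{i=0}^N\frac{\Lambda_i^2}{1+2\Lambda_i^2}\qquad(\varepsilon\to0).$$

## 4. An example

**Example 4.1.** Let $\Lambda_i=1$ for all $i$, let $\gamma_0=\dots=\gamma_{N-1}=1$, and let $\gamma_N=1/N$. Then (O5) holds, $w_i=1/2$ for $i<N$, and $w_N=N^2/(N+1)$. Theorem 3.3 gives the following limits of $4\varepsilon/D^2$ times the optimal number of calls.

| Control | Constants known | Limit | Value for $N=99$ |
|---|---|---|---|
| Cyclic, with any inertia | yes or no | $N^2$ | $9801$ |
| Adaptive, randomized | yes | $\frac N2+\frac{N^2}{N+1}$ | $147.51$ |
| Adaptive, deterministic | no | $\frac N2+\frac{N^2}{N+1}$ | $147.51$ |

One equation with a small cocoercivity constant thus raises the asymptotic worst-case cost of every cyclic method to more than $2N/3$ times that of Algorithm B. Algorithm B is not told which equation this is.

## 5. Conclusions

Under (O5), we have found the exact leading term of the worst-case cost of the SCSP-MOE when one equation is used per step and step sizes are bounded. To leading order, neither randomization nor knowledge of the constants lowers this cost. Fixing the index control in advance can raise it by a factor close to $N$.

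The upper bound is asymptotic. We have not optimized the exponents in Algorithm B and make no claim about its speed at moderate tolerances. The lower bounds use general cocoercive operators in an infinite-dimensional space, and are not asserted for a fixed finite dimension or for the special case of metric projections. Without (O5), our results place the lower and upper limits of $4\varepsilon\,n(\varepsilon)/D^2$ between $W-w_0$ and $W$.
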